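\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite,graphicx}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Net\mbox{-}Reg}(T)}
\newcommand{\CCV}{\mathrm{Net\mbox{-}CCV}(T)}
\newcommand{\VC}{\mathrm{Net\mbox{-}VC}(T)}

\begin{document}
\title{\textbf{Polylogarithmically Many Constraint Violations for Distributed Bandit Convex Optimization with One-Point Clipped Feedback under Slater's Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
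\maketitle

\begin{abstract}
This paper considers distributed bandit convex optimization with time-varying inequality constraints, and asks how often the constraints must be violated. The local functions are convex and Lipschitz, are chosen by an oblivious adversary, and admit a common feasible point. The agents know the horizon $T$ and bounds on the problem data, and they share a random seed. At each iteration, an agent observes its loss and its largest clipped constraint value, without noise and at its decision only. We propose an algorithm whose expected network regret is $\tO(p\sqrt{(p+\tau)T})$ and whose expected network cumulative constraint violation is polylogarithmic in $T$, where $p$ is the dimension and $\tau$ is the time needed to flood the network. Under Slater's condition with a fixed unknown margin, all agents satisfy all constraints exactly at all but $\tO(p^2(p+\tau))$ iterations in expectation. In this case, the guarantees persist even if losses cannot be observed at infeasible decisions. The same dependence on $T$ is attained with messages of three bits per iteration. Finally, we show that linearly many violations are unavoidable without Slater's condition, and that on a path graph with a fixed margin, $\Omega(\tau\log T)$ violations are unavoidable at regret $\tO(\sqrt T)$ for large $T$.
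\end{abstract}

\section{INTRODUCTION}
In bandit convex optimization, a decision maker repeatedly picks a point $x_t$ in a convex set $\X\subseteq\RR^p$ and is told only the value of a convex loss $f_t$ at that point. Performance over $T$ iterations is measured by the regret
\[
\sum_{t=1}^T f_t(x_t)-\min_{x\in\X}\sum_{t=1}^T f_t(x).
\]
Gradient descent with a one-point estimator has $\cO(T^{3/4})$ regret \cite{Flaxman}. Methods that adapt the shape of their sampling distribution reach $\tO(\sqrt T)$ \cite{HazanLi,BLE,Fokkema}, and the best bound known for adversarial losses is $\tO(p^{3/2}\sqrt T)$ \cite{Bakhtiari}.

Many applications also impose constraints $g_t(x_t)\le\mathbf 0$ that are unknown when $x_t$ is chosen. In \cite{Mahdavi}, constraints are enforced on average, so slack at one iteration can offset a violation at another. The cumulative constraint violation $\sum_t\|[g_t(x_t)]_+\|$, studied in \cite{YuanLamperski}, rules out such cancellation. With adversarial constraints and full information, $\cO(\sqrt T)$ regret is compatible with cumulative violation $\cO(\sqrt T\log T)$ \cite{SinhaVaze}. This has been improved to $\cO(\sqrt T)$ \cite{SarkarSinha}, and to $\cO(T^{1/3})$ when $p=2$ \cite{Balasundaram}.

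In the distributed problem, the losses and constraints are held privately by $n$ agents. The authors of \cite{Yi2023} use two-point feedback and obtain $\cO(T^{\max\{c,1-c\}})$ network regret with $\cO(T^{1-c/2})$ network cumulative constraint violation, where $c\in(0,1)$. Under Slater's condition, the latter is lowered to $\cO(T^{1-c})$ in \cite{Yi2024} for full information and in \cite{Zhang2024} for two-point feedback. Both papers observe that the Slater margin drops out of the primal--dual analysis if $g_t$ is replaced by $[g_t]_+$. For one-point feedback, the bounds in \cite{Zhang2025} are $\cO(T^{3/4+c})$ and $\cO(T^{1-c/2})$ with $c\in(0,1/4)$.

The question behind \cite{Zhang2024} is how much Slater's condition is worth under bandit feedback. All the bounds above allow every decision to be infeasible. Even a bounded cumulative violation would allow this, since each violation could have size $1/T$. In a system that fails whenever a limit is exceeded, what matters is the number of infeasible decisions. We show that Slater's condition reduces this number from linear to polylogarithmic in $T$. Our upper bounds assume convex Lipschitz functions, an oblivious adversary, noiseless feedback, known problem constants and a shared random seed. The contributions are as follows.
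\begin{itemize}
\item We propose an algorithm that uses one-point feedback and sees only clipped constraint values. If a common feasible point exists, Theorem~\ref{th1} gives expected network regret $\tO(p\sqrt{(p+\tau)T})$ and polylogarithmic expected network cumulative constraint violation, where $\tau$ is the flooding time of the network. For $\tau=\cO(p)$, the regret has the order of the unconstrained centralized bound in \cite{Bakhtiari}.
\item Under Slater's condition with a fixed margin, Theorem~\ref{th2} shows that the same algorithm is infeasible at only $\tO(p^2(p+\tau))$ iterations in expectation. It needs neither the Slater point nor the margin, and it does not need the losses at infeasible decisions. We know of no earlier polylogarithmic bound on this number at $\tO(\sqrt T)$ regret for adversarial constraints and one-point feedback, even for one agent.
\item Theorem~\ref{th3} keeps these rates in $T$ when each agent broadcasts three bits per iteration. This addresses the limited communication setting proposed as future work in \cite{Zhang2024}.
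\item Theorem~\ref{th4} gives lower bounds on a path graph, which hold even with full information. Slater's condition cannot be dropped, and the number of violations must grow linearly in $\tau$ and at least logarithmically in $T$.
\end{itemize}

TABLE~\ref{tab} compares the rates in $T$. Section~II states the problem. Section~III describes the algorithm and its guarantees, Section~IV gives the lower bounds, and Section~V concludes. The proofs are collected in the Appendix.

\begin{table}[t]
\centering
\caption{Dependence on $T$ for convex losses and adversarial convex constraints.}\label{tab}
\resizebox{\linewidth}{!}{
\begin{tabular}{c|c|c|c|c|c|c}
\hline
Reference & Problem type & Feedback & Slater & Regret & Cumulative violation & Number of violations\\
\hline
\cite{SinhaVaze,SarkarSinha} & Centralized & Full & No & $\cO(\sqrt T)$ & $\tO(\sqrt T)$ & Not given\\
\cite{Balasundaram} & Centralized, $p=2$ & Full & No & $\cO(\sqrt T)$ & $\cO(T^{1/3})$ & Not given\\
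\cite{Yi2023} & Distributed & Two-point & No & $\cO(T^{\max\{c,1-c\}})$ & $\cO(T^{1-c/2})$ & Not given\\
\cite{Zhang2024} & Distributed & Two-point & Yes & $\cO(T^{\max\{c,1-c\}})$ & $\cO(T^{1-c})$ & Not given\\
\cite{Zhang2025} & Distributed & One-point & No & $\cO(T^{3/4+c})$ & $\cO(T^{1-c/2})$ & Not given\\
\hline
This paper & Distributed, & One-point, & No & $\tO(\sqrt T)$ & $\mathrm{polylog}(T)$ & $\Omega(T)$ in the worst case\\
 & shared seed & clipped & Yes & $\tO(\sqrt T)$ & $\mathrm{polylog}(T)$ & $\mathrm{polylog}(T)$\\
\hline
\end{tabular}}
\end{table}

\textbf{Notations:} $[n]=\{1,\dots,n\}$. The Euclidean, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. $\mathbb B^p$ is the unit ball, $I$ is the identity matrix, $[\cdot]_+$ is the componentwise positive part, and $\one\{\cdot\}$ is an indicator. $\E$ and $\PP$ denote expectation and probability. $\tO$ hides logarithmic factors.

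\section{PROBLEM FORMULATION}
We use the model of \cite{Zhang2024} with weaker feedback. At iteration $t$, each of $n$ agents sends one message to its out-neighbors in a directed graph $\mathcal G_t=([n],\mathcal E_t)$. Agent $i$ has a loss function $f_{i,t}:\X\to\RR$ and a constraint function $g_{i,t}:\X\to\RR^{m_i}$. The adversary is oblivious, i.e., all functions are fixed before the first iteration. Agent $i$ selects $x_{i,t}\in\X$ and then observes only
\[
f_{i,t}(x_{i,t})\quad\text{and}\quad\|[g_{i,t}(x_{i,t})]_+\|_\infty .
\]
Let $f_t=\frac1n\sum_i f_{i,t}$, and let $g_t$ be the vector of all $m=\sum_i m_i$ constraints at iteration $t$. The set $\mathcal X_T=\{x\in\X:g_t(x)\le\mathbf 0,\ \forall t\in[T]\}$ is assumed to be nonempty. Network regret, network cumulative constraint violation and \emph{network violation count} are
\begin{align*}
\Reg&=\frac1n\sum_{i=1}^n\sum_{t=1}^T f_t(x_{i,t})-\min_{x\in\mathcal X_T}\sum_{t=1}^T f_t(x),\\
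\CCV&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|,\\
\VC&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\one\{g_t(x_{i,t})\not\le\mathbf 0\}.
\end{align*}
Each decision is thus tested against the constraints of all agents.

\begin{assumption}\label{as1}
$\X$ is closed and convex, and $r\mathbb B^p\subseteq\X\subseteq R\mathbb B^p$ for some $r,R>0$.
\end{assumption}
\begin{assumption}\label{as2}
Each $f_{i,t}$ is convex and $G_1$-Lipschitz, with $|f_{i,t}|\le F$. Each component of $g_{i,t}$ is convex and $G_2$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as3}
For some integer $B\ge1$, the union of any $B$ consecutive graphs is strongly connected.
\end{assumption}
A message that is relayed by everyone who holds it gains a new holder every $B$ iterations. It therefore reaches all agents within $\tau=\max\{1,(n-1)B\}$ iterations.

Assumptions \ref{as1}--\ref{as3} follow from those in \cite{Zhang2024}, and we do not need doubly stochastic weights. The next assumption is additional.
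\begin{assumption}\label{as4}
The agents know their indices and the positive constants $T,n,B,r,R,F,G_1,G_2$. They have a common source of randomness.
\end{assumption}
\begin{assumption}[Slater's condition]\label{as5}
For some $x_s\in\X$ and $\varsigma_s>0$, every component of $g_t(x_s)$ is at most $-\varsigma_s$ for all $t\in[T]$.
\end{assumption}
The agents know neither $x_s$ nor $\varsigma_s$. We write
\[
F_0=2F+G_1R,\qquad G_0=2G_2R,\qquad r_0=r/R,\qquad \varsigma=\min\{1,\varsigma_s/G_0\}.
\]

\section{DISTRIBUTED BANDIT ALGORITHM WITH RANDOM THRESHOLDS}
\subsection{Algorithm Description}
Rescale the decision variable so that $r_0\mathbb B^p\subseteq\X\subseteq\mathbb B^p$. The functions
\[
f^\circ_{i,t}=(f_{i,t}+F)/F_0,\qquad g^\circ_{i,t}=\|[g_{i,t}]_+\|_\infty/G_0
\]
are then convex and $1$-Lipschitz, with values in $[0,1]$. Let $f_t^\circ=\frac1n\sum_if^\circ_{i,t}$.

The algorithm draws Gaussian points $X$, which may lie outside $\X$. As in \cite{Mhammedi,Fokkema}, we extend a function $\psi$ from $\X$ to $\RR^p$ by
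\[
\psi^\sharp(X)=\gamma(X)\psi\big(X/\gamma(X)\big)+2\big(\gamma(X)-1\big),\qquad
\gamma(X)=\min\{s\ge1:X\in s\X\}.
\]
Put $\tilde f_{i,t}=(f^\circ_{i,t})^\sharp$, $\tilde g_{i,t}=(g^\circ_{i,t})^\sharp$ and $\tilde g_t=\max_i\tilde g_{i,t}$. By selecting $X/\gamma(X)\in\X$, agent $i$ learns $\tilde f_{i,t}(X)$ and $\tilde g_{i,t}(X)$.

The user chooses one number $M\ge(10^6p\tau T/r_0)^2$. It determines the parameters
\begin{equation}\label{par}
\begin{gathered}
L=\log M,\quad \epsilon=M^{-3},\quad \rho=10^4pL^{3/2},\quad q=10^4pL^3+\tau,\quad \lambda=\frac1{56\rho\sqrt L},\\
\kappa=\frac1{288qL},\quad \mu=\frac{\kappa}{48L},\quad \eta_1=\min\Big\{2\mu,\frac{\rho}{32\sqrt{qT}}\Big\}.
\end{gathered}
\end{equation}
For each $t$, the common source supplies four fresh independent variables: a standard Gaussian vector $z_t\in\RR^p$, an index $\iota_t$ uniform on $[n]$, a threshold $\xi_t$ uniform on $[0,2]$, and a threshold $\theta_t$ whose logarithm is uniform on $[-3L,3L]$.

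The state consists of a matrix $A$, vectors $b$ and $v$, a counter $N$ and a weight $\eta$. It is the same at all agents. Every agent selects
\begin{equation}\label{play}
x_{i,t}=x_t:=X_t/\gamma(X_t),\qquad X_t=A^{-1}(z_t-b),
\end{equation}
and reduces its feedback to three bits:
\begin{equation}\label{bits}
\begin{gathered}
\phi_{i,t}=\one\big\{\max\{\one\{i=\iota_t\}\tilde f_{i,t}(X_t),\ 2\tilde g_{i,t}(X_t)/\epsilon\}>\xi_t\big\},\\
\ell_{i,t}=\one\{\tilde g_{i,t}(X_t)>\theta_t\},\qquad \chi_{i,t}=\one\{\tilde g_{i,t}(X_t)>\epsilon\}.
\end{gathered}
\end{equation}
Let $\phi_t,\ell_t,\chi_t$ be the maxima of these bits over $i$, and let $h_t=2\eta\phi_t+\kappa\ell_t$.

The iterations are split into blocks of length $\tau$, the last possibly shorter. Two copies of the state are kept, one for odd and one for even blocks. While one copy is in use, the bits produced by the other are flooded. Once the bits of a block $\mathcal I$ are known, each agent forms
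\begin{equation}\label{est}
d=\sum_{t\in\mathcal I}h_tz_t,\quad H=\sum_{t\in\mathcal I}h_t(z_tz_t^\top-I),\quad
\zeta=\sum_{t\in\mathcal I}\big(h_t(\|z_t\|^2-p-1)-2\eta\phi_t\big)z_t,
\end{equation}
and updates the copy that produced them:
\begin{equation}\label{upd}
\begin{aligned}
A&\leftarrow\mathcal F\big((I+\lambda H)A\big),& b&\leftarrow(I+\lambda H)b+d-\lambda\zeta,\\
v&\leftarrow v+d,& N&\leftarrow N+\textstyle\sum_{t\in\mathcal I}\chi_t.
\end{aligned}
\end{equation}
Here $\mathcal F$ raises every singular value below $1/M$ to $1/M$. Algorithm~\ref{alg} adds a restart rule to these steps. Besides relaying bits, an agent needs $\cO(p^2)$ operations and one evaluation of $\gamma$ per iteration. It also needs one matrix product and one singular value decomposition per block.

\begin{algorithm}[t]
\caption{Distributed Bandit Algorithm with Random Thresholds (agent $i$)}\label{alg}
\begin{algorithmic}
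\STATE \textbf{Input:} $M$ and the parameters \eqref{par}.
\STATE \textbf{Initialize:} $(A,b,v,N)=(I,0,0,0)$ and $\eta=\eta_1$ in both copies.
\FOR{blocks $j=1,2,\dots$}
\STATE Switch to the copy with the parity of $j$.
\STATE If $j\ge3$, update it by \eqref{est}--\eqref{upd} with the data of block $j-2$.
\IF{$\|v\|>\rho$ or $\mu N>\rho^2/4$}
\STATE Restart this copy: set $(A,b,v,N)=(I,0,0,0)$ and $\eta\leftarrow\eta/2$.
\ENDIF
\FOR{each iteration $t$ of block $j$}
\STATE If $j\ge2$, broadcast the stored $3\tau$ bits of block $j-1$, and replace them by their bitwise OR with the strings received.
\STATE Select $x_{i,t}$ by \eqref{play}, observe the feedback, and store the bits \eqref{bits}.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\{x_{i,t}\}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The mean of $\ell_t$ is a truncated logarithm of the violation. It is bounded by one, yet between the truncation levels it decreases at rate at least $1/(6L)$ towards any feasible point. Small and large violations therefore yield the same guaranteed progress. The price is that this function is not convex, so the analyses in \cite{Fokkema,Bakhtiari}, which use positive semidefinite mean Hessians, do not apply. The cubic correction $\zeta$ removes the need for convexity. It makes the first-order change of our potential an exact Gaussian integral, whose sign can be controlled (Lemma~\ref{lem-first}).
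\end{remark}
\begin{remark}
Several ingredients come from earlier work. A Gaussian-smoothed logarithm is used in \cite{LeeValiant} to minimize a fixed star-convex function. Gaussian derivative estimates with a log-determinant argument appear in \cite{LG,Fokkema,Bakhtiari}, and the update of $A$ resembles natural evolution strategies \cite{NES}. Restarting when the regret is negative is an idea from \cite{HazanLi,BLE}. Halving $\eta$ plays the role of the exponential Lyapunov function in \cite{SinhaVaze}, and blocks are used to hide network delay in \cite{Wan}.
\end{remark}

\subsection{Performance Analysis}
All bounds are expressed through
\[
V=\rho^2/\mu=13824\rho^2qL^2=\cO\big(p^2(p+\tau)\log^8M\big),
\]
where the hidden constant is universal. We begin without Slater's condition.

\begin{theorem}\label{th1}
Suppose Assumptions \ref{as1}--\ref{as4} hold. Then Algorithm~\ref{alg} satisfies
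\begin{align}
\E[\Reg]&\le F_0\sqrt{VT},\label{t1a}\\
\E\big[\#\{t\in[T]:\|[g_t(x_t)]_+\|_\infty>G_0M^{-3}\}\big]&\le V\log_2(4T),\label{t1b}\\
\E[\CCV]&\le\sqrt m\,G_0\big(V\log_2(4T)+1\big).\label{t1c}
\end{align}
\end{theorem}
The proof is in Appendix B.

\begin{remark}
Take the smallest admissible $M$. At regret of order $\sqrt T$, up to logarithms, \eqref{t1c} replaces the $\cO(T^{3/4})$ and $\cO(\sqrt T)$ violation bounds of \cite{Zhang2024} by $\cO(\log^9T)$, with one query instead of two. The algorithm in \cite{Zhang2024} has cheaper iterations and needs no shared seed. Its logarithmic regret for strongly convex losses is not addressed here.
\end{remark}

With Slater's condition, the tolerance in \eqref{t1b} can be removed. This is our main result.

\begin{theorem}\label{th2}
Suppose Assumptions \ref{as1}--\ref{as5} hold. Then Algorithm~\ref{alg} satisfies \eqref{t1a} and
\begin{equation}\label{t2}
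\E[\VC]\le V\log_2(4T)+\frac1{M\varsigma}.
\end{equation}
For any $\delta\in(0,1)$, we also have $\VC\le V\log_2(8T/\delta)$ with probability at least $1-\delta-1/(M\varsigma)$.

Moreover, suppose that the observed losses are replaced by arbitrary numbers whenever $g_t(x_t)\not\le\mathbf 0$. Then both bounds on $\VC$ remain valid, and \eqref{t1a} holds with $F_0/(M\varsigma)$ added to its right-hand side.
\end{theorem}
The proof is in Appendix C.

\begin{remark}
Since $M\ge T^2$, the last term in \eqref{t2} is at most one once $T\ge\varsigma^{-1/2}$. If a lower bound on $\varsigma$ is available, one can also enlarge $M$ to make this term at most one, at a cost polylogarithmic in that bound.
\end{remark}
\begin{remark}
Algorithm~\ref{alg} never sees a negative constraint value. The loss of the margin under clipping, described in \cite[Remark 4]{Zhang2024}, therefore does not prevent an algorithm from benefiting from Slater's condition. Here the margin enters geometrically. It forces the points with a positive violation of at most $\epsilon$ into a thin shell, which the Gaussian samples are unlikely ever to hit.
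\end{remark}

\subsection{Performance Analysis with Short Messages}
Messages can be shortened by holding each decision for several iterations. Fix $\beta\in[\tau]$ and group the iterations into slots of length $s=\lceil\tau/\beta\rceil$. Run Algorithm~\ref{alg} with slots in place of iterations, that is, with $(T,\tau)$ replaced by $(\lceil T/s\rceil,\beta)$ and with the same $M$. The local loss of a slot is the sum of its local losses divided by $s$. Its local constraint is the maximum of all its local constraint components. Bits are still relayed at every iteration. Let $V_\beta$ be the resulting value of $V$.

\begin{theorem}\label{th3}
Suppose Assumptions \ref{as1}--\ref{as5} hold. In this variant, each agent broadcasts at most $3\beta$ bits per iteration, and
\[
\E[\Reg]\le F_0\sqrt{2sV_\beta T},\qquad \E[\VC]\le sV_\beta\log_2(4T)+\frac s{M\varsigma},
\]
where $sV_\beta=\cO\big(p^2\tau(1+p/\beta)\log^8M\big)$.
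\end{theorem}
The proof is in Appendix D.

\begin{remark}
For a fixed margin, $\beta=\min\{p,\tau\}$ preserves the orders in \eqref{t1a} and \eqref{t2}. With three bits per iteration, the regret is $\tO(p^{3/2}\sqrt{\tau T})$ and the count is $\tO(p^3\tau)$. For comparison, the one-point method with general compressors in \cite{Zhou} has regret of order $T^{3/4}$ for convex losses without unknown constraints.
\end{remark}

\section{LOWER BOUNDS}
In this section, $\X=[-1,1]^p$ and the graph is a fixed undirected path on $n\ge2$ agents, so $\tau=n-1$. Let $D=\lfloor n/2\rfloor$. Algorithms may use shared randomness and messages of any length. Each agent may see its entire local functions after deciding.

\begin{theorem}\label{th4}
The following statements hold for every such algorithm.

(i) For any $\varsigma_s\in(0,1/3]$, there is an instance with zero losses, $G_2=1$ and Slater margin $\varsigma_s$ on which
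\[
\E[\VC]\ge\tfrac14\min\{T,\ pD\lfloor\log_3(1/\varsigma_s)\rfloor\}.
\]

(ii) Suppose $\E[\Reg]\le\bar R$ on all instances with $F=G_1=G_2=1$ and $\varsigma_s=1/2$. Then, on one of them,
\[
\E[\VC]\ge\frac D4\Big\lfloor\log_{32}\frac{T}{2\max\{\bar R,n\}}\Big\rfloor .
\]
\end{theorem}
The proof is in Appendix E.

\begin{remark}
Part (i) adapts the classical binary search adversary for mistake bounds \cite{Littlestone}. Letting $\varsigma_s\to0$ shows that feasibility alone gives no bound below $T/4$. Part (ii) shows that, with a fixed margin and regret $\cO(T^c)$ for any $c<1$, the count is $\Omega(\tau\log T)$ for large $T$. The powers of $p$ and $\log T$ in Theorem~\ref{th2} are not claimed to be optimal.
\end{remark}

\section{CONCLUSIONS}
We showed that, under Slater's condition and against an oblivious adversary, agents with a shared seed and noiseless one-point clipped feedback can attain $\tO(\sqrt T)$ network regret while being exactly feasible at all but polylogarithmically many iterations. Slater's condition cannot be dropped from this statement. Our constants were chosen to simplify the proofs and are too large for direct use, so we report no simulations. It remains open to remove the shared seed while keeping messages short, and to close the gap between the network terms $p\tau$ and $p^2\tau$.

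\appendix
\subsection{Useful Lemmas}
From \eqref{par}, the condition on $M$, and $L^3\le11\sqrt M$, we have
\begin{equation}\label{num}
L\ge27,\quad \rho\ge10^6p,\quad q\ge140\rho,\quad 2qT\le M,\quad \lambda\rho\le\frac1{280},\quad 0\le h_t\le2\kappa\le\frac1{144q}.
\end{equation}
We use two standard facts about a standard Gaussian vector $z$. The first is integration by parts: for a Lipschitz function $\psi$ and a polynomial vector field $P$,
\begin{equation}\label{ibp}
\E\ip{\nabla\psi(z)}{P(z)}=\E\big[\psi(z)\big(\ip z{P(z)}-\operatorname{div}P(z)\big)\big].
\end{equation}
The second is hypercontractivity \cite[Theorem 5.10]{Janson}: for a real polynomial $P$ of degree at most three and $s\ge2$,
\begin{equation}\label{hyp}
(\E|P(z)|^s)^{2/s}\le(s-1)^3\,\E P(z)^2 .
\end{equation}
We also use the following consequence of the concavity of the square root, valid in any Euclidean space for $x\ne0$:
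\begin{equation}\label{sqrt}
\|x+x'\|\le\|x\|+\frac{\ip x{x'}}{\|x\|}+\frac{\|x'\|^2}{2\|x\|}.
\end{equation}

The first lemma is a Lipschitz version of \cite[Lemma 4]{Fokkema}.
\begin{lemma}\label{lem-ext}
Let $\psi:\X\to[-1,1]$ be convex and $1$-Lipschitz. Then $\psi^\sharp$ is convex, is $(5/r_0)$-Lipschitz, and equals $\psi$ on $\X$. If $\psi\ge0$, then
\[
\psi(X/\gamma(X))+2(\gamma(X)-1)\le\psi^\sharp(X)\le3\gamma(X)-2 .
\]
\end{lemma}
\begin{proof}
The perspective $\Pi(X,s)=s\psi(X/s)$ is jointly convex on $\{s\ge\gamma(X)\}$. For two points of this set with $s\le s'$, we have $\|X'\|\le s'$, and so
\[
|\Pi(X,s)-\Pi(X',s')|\le(s'-s)+s\|X/s-X'/s'\|\le\|X-X'\|+2(s'-s).
\]
Hence $\Pi(X,s)+2(s-1)$ is nondecreasing in $s$. Its minimum over $s$ is $\psi^\sharp(X)$, which is therefore convex. Since $\gamma$ is $(1/r_0)$-Lipschitz, the same estimate gives the Lipschitz constant $1+4/r_0$. The other claims follow from the definition.
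\end{proof}

Averaging over $\iota_t,\xi_t,\theta_t$ shows that the mean of $h_t$, given the past and $X_t=X$, is $\bar h_t(X)=\eta\Phi_t(X)+\kappa\Lambda_t(X)$, where
\[
\Phi_t=\frac1n\sum_{i=1}^n\min\big\{2,\max\{\tilde f_{i,t},2\tilde g_t/\epsilon\}\big\},\qquad
\Lambda_t=\min\Big\{1,\frac{\log\max\{1,\tilde g_t/\epsilon\}}{6L}\Big\}
\]
are the means of $2\phi_t$ and $\ell_t$. Lemma~\ref{lem-ext} gives $\Phi_t(X_t)\ge f_t^\circ(x_t)$. The next lemma replaces convexity of $\bar h_t$.

\begin{lemma}\label{lem-sur}
Let $y\in\mathcal X_T$ and $0<\eta\le2\mu$. Then $\bar h_t$ is $M^4$-Lipschitz, and the function
\[
\nu_t(X)=\ip{\nabla\bar h_t(X)}{X-y}-\eta\big(\Phi_t(X)-f_t^\circ(y)\big)
\]
satisfies, for almost every $X$,
\begin{equation}\label{nu}
4\mu\one\{\tilde g_t(X)>\epsilon\}\le\nu_t(X)+8\mu\one\{\tilde g_t(X)>M^3\}\le M^7 .
\end{equation}
\end{lemma}
\begin{proof}
Note that $\kappa/(6L)=8\mu$. By Lemma~\ref{lem-ext}, the Lipschitz constant is at most $(5/r_0)(2\eta+8\mu)M^3\le M^4$. The function $\tilde g_t$ is convex and vanishes at $y$, so its level sets at $\epsilon$ and $M^3$ are null. Three open regions remain.

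(i) Suppose $\tilde g_t<\epsilon$. Then $\gamma<1+\epsilon/2$, and so $\tilde f_{i,t}<2$ for all $i$. In this region $\Lambda_t=0$, and $\Phi_t$ agrees with $\frac1n\sum_i\max\{\tilde f_{i,t},2\tilde g_t/\epsilon\}$. The latter function is convex on $\RR^p$ and equals $f_t^\circ(y)$ at $y$. Hence $\nu_t\ge0$.

(ii) Suppose $\epsilon<\tilde g_t<M^3$. Here $\Phi_t=2$, and convexity gives $\ip{\nabla\tilde g_t(X)}{X-y}\ge\tilde g_t(X)$. Hence $\nu_t\ge8\mu-2\eta\ge4\mu$.

(iii) Suppose $\tilde g_t>M^3$. Here $\bar h_t$ is constant, and $-4\mu\le\nu_t\le0$.

In the first two regions, $\|X-y\|\le\gamma(X)+1\le2+M^3/2$. Thus $\nu_t\le M^4(2+M^3/2)+\eta\le M^7$.
\end{proof}

We next bound the estimators. The bound has to scale with $\E h_t^2$ even when violations occur only in the Gaussian tails.
\begin{lemma}\label{lem-mom}
Let $(h_t,z_t)$, $t\in\mathcal I$, be at most $\tau$ independent pairs, with $h_t\in[0,1]$ and $z_t$ standard Gaussian. Let $P:\RR^p\to\RR^p$ be a polynomial map of degree at most three with $\E\ip x{P(z)}^2\le C\|x\|^2$ for all $x$. Then
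\[
\E\Big\|\sum_{t\in\mathcal I}h_tP(z_t)\Big\|^2\le Cq\sum_{t\in\mathcal I}(\E h_t^2+1/M).
\]
\end{lemma}
\begin{proof}
For a coordinate $P_l$ of $P$, H\"older's inequality and \eqref{hyp} with $s=2L$ give
\[
\E[h_t^2P_l(z_t)^2]\le(\E h_t^2)^{1-1/L}(2L)^3C\le22L^3C(\E h_t^2+1/M).
\]
The last step uses $x^{1-1/L}\le M^{1/L}(x+1/M)$ and $M^{1/L}=\mathrm e$. The Cauchy--Schwarz inequality gives $\|\E[h_tP(z_t)]\|^2\le C\,\E h_t^2$. Independent vectors $Y_t$ satisfy $\E\|\sum_tY_t\|^2\le\sum_t\E\|Y_t\|^2+\tau\sum_t\|\E Y_t\|^2$. The claim follows because $22pL^3+\tau\le q$.
\end{proof}

For the rest of this subsection, fix $y\in\mathcal X_T$ and one copy of the state. An \emph{epoch} is the sequence of its blocks from an initialization or restart to the next restart, or to the end of the horizon. For the analysis, the update and the restart test are also applied after the last block of the copy. The last epoch may thus be empty.

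Fix an epoch and condition on the history before it, so that $\eta\le\eta_1$ is fixed. Number its blocks $\mathcal I_0,\dots,\mathcal I_{K^*-1}$. Then $K^*$ is a bounded stopping time. Let $A_k,b_k,v_k,N_k$ be the state after $k$ updates, before any reset. Let $d_k,H_k,\zeta_k$ be given by \eqref{est} for $\mathcal I_k$, and let $\E_k$ condition on the history before $\mathcal I_k$. Define
\begin{gather*}
w_k=A_ky+b_k,\qquad u_k=w_k-v_k,\qquad U_k=\sqrt{\rho^2+\|u_k\|^2},\qquad \Delta_k=u_{k+1}-u_k,\\
\hat\sigma_k^2=q\sum_{t\in\mathcal I_k}(h_t^2+1/M),\qquad \sigma_k^2=\E_k\hat\sigma_k^2,\qquad Q_k=\sigma_k^2U_k/\rho,\\
S_k=\sum_{j<k}\hat\sigma_j^2,\qquad \mathcal R_k=\sum_{j<k}\sum_{t\in\mathcal I_j}\big(f_t^\circ(x_t)-f_t^\circ(y)\big).
\end{gather*}
For $k<K^*$, the restart rule gives $\|v_k\|\le\rho$, and hence $\|w_k\|\le\sqrt2U_k$. Also $\|A_k^{-1}x\|\le M\|x\|$ for all $x$. The map $\mathcal F$ changes a matrix by at most $1/M$ in operator norm, so \eqref{upd} gives
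\begin{equation}\label{Delta}
\Delta_k=\lambda(H_kw_k-\zeta_k)+e_k,\qquad\|e_k\|\le1/M .
\end{equation}
We have $h_t^2\le8\eta^2+2\kappa^2\chi_t$ and $6q\kappa^2=\mu$. Together with \eqref{num} and the restart rule, this shows that throughout the epoch, including at its end,
\begin{equation}\label{S}
\hat\sigma_k^2\le1,\qquad \mu N_k\le\frac{\rho^2}4+\mu\tau\le\frac{\rho^2}2,\qquad S_k\le\frac{\rho^2}{128}+\frac{\mu N_k}3+\frac12\le\rho^2 .
\end{equation}

Since the adversary is oblivious, the pairs $(h_t,z_t)$ of one block are independent under $\E_k$. Lemma~\ref{lem-mom} applies to the maps $z$, $(zz^\top-I)x$ and $(\|z\|^2-p-1)z$, with $C=1$, $2\|x\|^2$ and $2p+5$, respectively. Using also $0\le2\eta\phi_t\le h_t$ and $\sqrt{2p+5}+1\le4\sqrt p$, we get
\begin{equation}\label{mom}
\E_k\|d_k\|^2\le\sigma_k^2,\qquad \E_k\|H_kx\|^2\le2\sigma_k^2\|x\|^2,\qquad \E_k\|\zeta_k\|^2\le16p\sigma_k^2 .
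\end{equation}
As $\sigma_k^2\ge q/M$, we have $1/M\le\sigma_k/8$. Therefore
\begin{equation}\label{momD}
(\E_k\|\Delta_k\|^2)^{1/2}\le\lambda\sigma_k(2U_k+4\sqrt p)+\frac{\sigma_k}8\le\frac{\sigma_kU_k}{4\rho}.
\end{equation}

The following lemma is the central step.
\begin{lemma}\label{lem-first}
Let $k<K^*$, and let $a$ be a vector determined before $\mathcal I_k$ with $\|a\|\le7\rho$. Then
\[
\E_k\big[\ip{d_k}{w_k}+\ip a{\Delta_k}\big]\le\E_k\big[\tr H_k-\eta(\mathcal R_{k+1}-\mathcal R_k)-2\mu(N_{k+1}-N_k)\big]+Q_k/5 .
\]
\end{lemma}
\begin{proof}
We drop the index $k$, and all expectations are conditional. Let $\omega(z)=1+\lambda\ip az$ and $P(z)=\omega(z)(z-w)$. Direct computation gives
\[
\ip z{P(z)}-\operatorname{div}P(z)=\|z\|^2-p-\ip zw-\lambda\big\langle a,(zz^\top-I)w-(\|z\|^2-p-1)z\big\rangle .
\]
Apply \eqref{ibp} to $\psi(z)=\bar h_t(A^{-1}(z-b))$. Since $A^{-1}(z_t-w)=X_t-y$, the left-hand side of \eqref{ibp} is
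\[
\E\big[\omega(z_t)\ip{\nabla\bar h_t(X_t)}{X_t-y}\big]
=\E[\omega(z_t)\nu_t(X_t)]+\eta\E[\Phi_t(X_t)-f^\circ_t(y)]+\lambda\E\ip a{2\eta\phi_tz_t}.
\]
Summing over $t\in\mathcal I$ and using \eqref{est} gives the identity
\begin{equation}\label{ident}
\E\big[\ip dw+\lambda\ip a{Hw-\zeta}\big]=\E\tr H-\sum_{t\in\mathcal I}\Big(\eta\E[\Phi_t(X_t)-f^\circ_t(y)]+\E[\omega(z_t)\nu_t(X_t)]\Big).
\end{equation}

It remains to bound the last term. The variable $\omega-1$ is a centered Gaussian with standard deviation at most $7\lambda\rho=1/(8\sqrt L)$. Hence $\E\omega^2\le2$ and $\E[\frac12-\omega]_+\le\mathrm e^{-8L}=M^{-8}$.

If $\tilde g_t(X_t)>M^3$, then $\|X_t-y\|\ge r_0M^3/5$, and so $\|z_t-w\|\ge r_0M^2/5\ge2M$. This event has probability at most $(p+\|w\|^2)/(4M^2)\le U^2/M^2$.

Let $\nu'_t$ be the middle expression in \eqref{nu} at $X_t$. Then $\omega\nu_t'\ge\frac12\nu_t'-M^7[\frac12-\omega]_+$. By \eqref{nu} and the Cauchy--Schwarz inequality,
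\[
\E[\omega(z_t)\nu_t(X_t)]\ge2\mu\E\chi_t-\frac1M-8\sqrt2\mu\frac UM\ge2\mu\E\chi_t-\frac{2U}M .
\]
Insert this and $\Phi_t(X_t)\ge f_t^\circ(x_t)$ into \eqref{ident}. By \eqref{Delta}, replacing $\lambda(Hw-\zeta)$ with $\Delta$ costs at most $7\rho/M$. The total error is at most $9U|\mathcal I|/M\le9U\sigma^2/q\le Q/5$.
\end{proof}

The trace terms are controlled by a determinant, although $A_k$ need not be monotone.
\begin{lemma}\label{lem-det}
For any stopping time $K\le K^*$, we have $\E\sum_{k<K}\tr H_k\le6pL/\lambda+\E S_K$.
\end{lemma}
\begin{proof}
The eigenvalues of $\lambda H_k$ are at least $-\lambda\sum_th_t\ge-1/2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. The map $\mathcal F$ does not decrease $|\det|$. Thus
\[
\log|\det A_{k+1}|-\log|\det A_k|\ge\lambda\tr H_k-\lambda^2\|H_k\|_F^2 .
\]
By \eqref{mom}, $\lambda\E_k\|H_k\|_F^2\le2\lambda p\sigma_k^2\le\sigma_k^2$. Since $A_0=I$, it suffices to show that $\E\log|\det A_K|\le6pL$.

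By \eqref{ibp} and the chain rule, $\E_k[H_k]A_k=\sum_{t\in\mathcal I_k}\E_k[z_t\nabla\bar h_t(X_t)^\top]$. By Lemma~\ref{lem-sur}, this matrix has Frobenius norm at most $|\mathcal I_k|\sqrt pM^4$. From \eqref{sqrt} and \eqref{mom},
\[
\E_k\|A_{k+1}\|_F\le(1+\lambda^2\sigma_k^2)\|A_k\|_F+\lambda|\mathcal I_k|\sqrt pM^4+\sqrt p/M .
\]
So $Y_k=M^5+\|A_k\|_F$ satisfies $\E_kY_{k+1}\le(1+\lambda^2\sigma_k^2+|\mathcal I_k|/M)Y_k$. Applying Jensen's inequality to each step and summing with \eqref{S} gives
\[
\E\log Y_K\le\log(M^5+\sqrt p)+\lambda^2\rho^2+T/M\le6L .
\]
Finally, $|\det A_K|\le Y_K^p$.
\end{proof}

We can now bound regret and violations together over one epoch.
\begin{lemma}\label{lem-epoch}
For any stopping time $K\le K^*$,
\begin{equation}\label{epoch}
\E\big[\eta\mathcal R_K+\mu N_K+\tfrac14\|v_K\|^2+\rho(U_K-\rho)\big]\le\rho^2/16 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha_k=6-S_k/\rho^2$, which lies in $[5,6]$ by \eqref{S}. Consider the potential
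\[
\Psi_k=\tfrac12\|v_k\|^2+\ip{v_k}{u_k}+\alpha_k\rho(U_k-\rho).
\]
Since $v_0=0$ and $u_0=y$, we have $\Psi_0\le3$.

(i) We first bound $\Psi_K$ from below. For any $u,v$ and $U=\sqrt{\rho^2+\|u\|^2}$,
\[
\ip vu+4\rho(U-\rho)\ge-\tfrac14\|v\|^2-\big[\|v\|-4\rho\big]_+\|u\| .
\]
For $\|v\|>4\rho$, this follows from $U\ge\|u\|$. For $\|v\|\le4\rho$, it follows from
\[
4\rho U\ge\|v\|\|u\|+\rho\sqrt{16\rho^2-\|v\|^2}\ge\|v\|\|u\|+4\rho^2-\tfrac14\|v\|^2,
\]
where the first step is the Cauchy--Schwarz inequality. For $k<K^*$,
\[
\big[\|v_{k+1}\|-4\rho\big]_+\le\big[\|d_k\|-3\rho\big]_+\le\min\{\|d_k\|,\|d_k\|^2/(12\rho)\}.
\]
Hence $[\|v_{k+1}\|-4\rho]_+\|u_{k+1}\|\le Z_k:=\|d_k\|^2U_k/(12\rho)+\|d_k\|\|\Delta_k\|$, and
\begin{equation}\label{low}
\Psi_K+\sum_{k<K}Z_k\ge\tfrac14\|v_K\|^2+\rho(U_K-\rho).
\end{equation}

(ii) We next bound the increments. Let $a_k=v_k+\alpha_k\rho u_k/U_k$, so that $\|a_k\|\le7\rho$. Apply \eqref{sqrt} to the vectors $(\rho,u_k)$ and $(0,\Delta_k)$, and use $U_{k+1}\ge U_k-\|\Delta_k\|$. This gives
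\begin{align*}
\Psi_{k+1}-\Psi_k\le{}&\ip{d_k}{w_k}+\ip{a_k}{\Delta_k}+\tfrac12\|d_k\|^2+\|d_k\|\|\Delta_k\|\\
&+\frac{3\rho\|\Delta_k\|^2}{U_k}-\frac{\hat\sigma_k^2}\rho\big(U_k-\rho-\|\Delta_k\|\big).
\end{align*}
By \eqref{mom}, \eqref{momD} and $\E_k\hat\sigma_k^4\le\sigma_k^2$, we have
\[
\E_k\|d_k\|\|\Delta_k\|\le\frac{Q_k}4,\quad \E_k\frac{3\rho\|\Delta_k\|^2}{U_k}\le\frac{3Q_k}{16},\quad
\E_k\frac{\hat\sigma_k^2\|\Delta_k\|}\rho\le\frac{Q_k}{4\rho},\quad \E_kZ_k\le\frac{Q_k}3 .
\]
These four bounds add up to at most $4Q_k/5$. The term $-\hat\sigma_k^2(U_k-\rho)/\rho$ has mean $\sigma_k^2-Q_k$. After applying Lemma~\ref{lem-first}, the terms in $Q_k$ cancel, and
\[
\E_k[\Psi_{k+1}-\Psi_k+Z_k]\le\E_k\big[\tr H_k-\eta(\mathcal R_{k+1}-\mathcal R_k)-2\mu(N_{k+1}-N_k)\big]+\tfrac32\sigma_k^2 .
\]

(iii) Sum over $k<K$. All terms are integrable, since they are bounded by polynomials in the norms of finitely many $z_t$. By \eqref{low} and Lemma~\ref{lem-det},
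\[
\E\big[\eta\mathcal R_K+2\mu N_K+\tfrac14\|v_K\|^2+\rho(U_K-\rho)\big]\le3+6pL/\lambda+3\E S_K .
\]
Here $6pL/\lambda=0.0336\rho^2$, and $3S_K\le3\rho^2/128+\mu N_K+2$ by \eqref{S}. Since $5+(0.0336+3/128)\rho^2\le\rho^2/16$, we obtain \eqref{epoch}.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
Let $y$ minimize $\sum_tf_t$ over $\mathcal X_T$. This point is deterministic because the adversary is oblivious. Consider one copy. Let $J$ be its number of epochs, which is bounded, and let $\pi_j=\PP(J\ge j)$. Let $\mathcal R^{(j)}$ be the value of $\mathcal R_{K^*}$ in epoch $j$, or zero if $j>J$.

Epoch $j$ uses $\eta=2^{1-j}\eta_1$. If it ends with a restart, then $\mu N_{K^*}+\frac14\|v_{K^*}\|^2\ge\rho^2/4$. Lemma~\ref{lem-epoch} therefore gives
\[
2^{1-j}\eta_1\E\mathcal R^{(j)}\le\frac{\rho^2}{16}(\pi_j-4\pi_{j+1}).
\]
Since $\pi_1=1$ and $\sum_{j\ge1}2^{j-1}\pi_j=\E2^J-1$, summation yields
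\begin{equation}\label{tele}
\E\sum_j\mathcal R^{(j)}\le\frac{\rho^2}{16\eta_1}\big(3-\E2^J\big).
\end{equation}

(i) Add \eqref{tele} over the two copies and use $J\ge1$. This gives
\[
\E[\Reg]/F_0\le\rho^2/(8\eta_1)=\max\{V/16,\ 4\rho\sqrt{qT}\}.
\]
The left-hand side is also at most $T$. Both $\min\{T,V/16\}$ and $4\rho\sqrt{qT}$ are at most $\sqrt{VT}$, which proves \eqref{t1a}.

(ii) The left-hand side of \eqref{tele} is at least $-T$, and $16\eta_1\le\rho^2$. Using also Jensen's inequality, we get
\begin{equation}\label{J}
\E2^J\le3+T\le4T,\qquad\E J\le\log_2(4T).
\end{equation}
By \eqref{S}, an epoch has at most $V/2$ iterations with $\chi_t=1$. Apply \eqref{J} and Markov's inequality to each copy. Then
\begin{equation}\label{chi}
\E\sum_{t=1}^T\chi_t\le V\log_2(4T),\qquad\PP\Big(\sum_{t=1}^T\chi_t>V\log_2(8T/\delta)\Big)\le\delta .
\end{equation}
By Lemma~\ref{lem-ext}, $\|[g_t(x_t)]_+\|_\infty\le G_0\min\{1,\tilde g_t(X_t)\}$. This proves \eqref{t1b}. It also gives $\|[g_t(x_t)]_+\|\le\sqrt mG_0(\chi_t+\epsilon)$, and \eqref{t1c} follows from $T\epsilon\le1$.

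\subsection{Proof of Theorem \ref{th2}}
Let $\mathcal B$ be the event that some iteration has $g_t(x_t)\not\le\mathbf 0$ and $\chi_t=0$. We first show that
\begin{equation}\label{B}
\PP(\mathcal B)\le1/(TM\varsigma).
\end{equation}
We use the notation of Appendix A with $y=x_s$. Let $w_{(t)}$ and $U_{(t)}$ be the values of $w_k$ and $U_k$ in force at iteration $t$.

(i) Let $\psi_t$ be the maximum of $-\varsigma$ and all components of $g_t/G_0$. It satisfies the hypotheses of Lemma~\ref{lem-ext}, so $\psi_t^\sharp$ is convex and $\psi_t^\sharp(x_s)=-\varsigma$. If $g_t(x_t)\not\le\mathbf 0$, then $\psi_t^\sharp(X_t)=\tilde g_t(X_t)>0$. Thus $\mathcal B$ implies $0<\psi_t^\sharp(X_t)\le\epsilon$ for some $t$.

Put $s=\epsilon/\varsigma$. We may assume $s\le1/2$, since otherwise the right-hand side of \eqref{B} exceeds one. Let $X_t'=(1-s)X_t+sx_s$. By convexity, $\psi_t^\sharp(X_t)\le\epsilon$ implies $\psi_t^\sharp(X_t')\le0$. Hence, conditionally on the past,
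\[
\PP\big(0<\psi_t^\sharp(X_t)\le\epsilon\big)\le\PP\big(\psi_t^\sharp(X_t')\le0\big)-\PP\big(\psi_t^\sharp(X_t)\le0\big).
\]
The right-hand side is at most the total variation distance between the laws of $X_t'$ and $X_t$. The map $X\mapsto AX+b$ sends these laws to $\mathcal N(sw_{(t)},(1-s)^2I)$ and $\mathcal N(0,I)$. Their Kullback--Leibler divergence is
\[
\mathrm{KL}=\tfrac12s^2\|w_{(t)}\|^2+\tfrac p2\big((1-s)^2-1-2\log(1-s)\big)\le\tfrac12s^2\big(\|w_{(t)}\|^2+3p\big)\le2s^2U_{(t)}^2 .
\]
By Pinsker's inequality, the distance is at most $\sqrt{\mathrm{KL}/2}\le sU_{(t)}$.

(ii) Apply Lemma~\ref{lem-epoch} with $K=\min\{k,K^*\}$ and use $\mathcal R_K\ge-T$. For every $k$, this gives $\E[U_k\one\{k<K^*\}]\le2\rho+T$, conditionally on the history before the epoch. For a fixed iteration $t$, that history determines which index $k$, if any, the block of $t$ would have. Summing over the epochs of the relevant copy and using \eqref{J} and \eqref{num}, we get
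\[
\E U_{(t)}\le(2\rho+T)\E J\le2T(2\rho+T)\le M .
\]
Therefore $\PP(\mathcal B)\le TM\epsilon/\varsigma=T/(M^2\varsigma)$. This implies \eqref{B} because $T^2\le M$.

(iii) Outside $\mathcal B$ we have $\VC\le\sum_t\chi_t$, and on $\mathcal B$ we have $\VC\le T$. Both bounds on $\VC$ now follow from \eqref{chi} and \eqref{B}.

Finally, couple the run with altered losses to the original run by using the same randomness. Outside $\mathcal B$, every infeasible iteration of the original run has $2\tilde g_t(X_t)/\epsilon>2\ge\xi_t$. At such an iteration, $\phi_t=1$ whatever losses are observed. By induction, the two runs make the same decisions outside $\mathcal B$, so the preceding argument applies to the altered run. On $\mathcal B$, the two regrets differ by at most $F_0T$, which contributes at most $F_0/(M\varsigma)$ in expectation.

\subsection{Proof of Theorem \ref{th3}}
The slot functions satisfy Assumption~\ref{as2} with the same constants. They have the same feasible set and satisfy Assumption~\ref{as5} with the same margin. The decision is constant during a slot, so the feedback for the slot can be computed from the observations. A block of $\beta$ slots contains at least $\tau$ iterations, and flooding finishes in time. This is the only property of the network used above. Theorems~\ref{th1} and~\ref{th2} therefore apply to the slot problem.

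The violation count is at most $s$ times that of the slot problem, which gives the second bound. The regret is $s$ times that of the slot problem, so its expectation is at most $sF_0\sqrt{V_\beta\lceil T/s\rceil}$. This gives the first bound when $T\ge s$. When $T<s$, the first bound follows from $\Reg\le F_0T$. The order of $sV_\beta$ follows from $s\le2\tau/\beta$.

\subsection{Proof of Theorem \ref{th4}}
Number the agents along the path, and let $g_{i,t}\equiv-1$ for $i\ge2$. Call the agents $i>D$ \emph{distant}. There are at least $n/2$ of them. A \emph{window} is a set of $D$ consecutive iterations. Information travels one edge per iteration. Hence a change in the constraint of agent $1$ at the start of a window cannot affect the decisions of distant agents within that window.

(i) Let $K=\lfloor\log_3(1/\varsigma_s)\rfloor$. Keep an interval for each coordinate, initially $[-1,1]$. Use $pK$ consecutive windows, truncated at $T$, and assign the coordinates to them cyclically. At the start of a window with coordinate $l$, replace its interval by the left or right closed third, chosen by a fair coin. If the new interval is $[a-s,a+s]$, let $g_{1,t}(x)=|x_l-a|-s$ during the window. After the last window, let $g_{1,t}\equiv-1$.

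The vector of final midpoints has margin at least $3^{-K}\ge\varsigma_s$. Within a window, the decision of a distant agent is independent of the current coin, and its $l$th coordinate lies in at most one of the two thirds. It is thus infeasible with probability at least $1/2$. So $\E[\VC]\ge\frac14\min\{T,pDK\}$ on average over the coins, and hence for some fixed outcome of them.

(ii) Let $K$ be the floor in the statement. We may assume $K\ge1$. Set
\[
T_0=D\lfloor T2^{-K-1}/D\rfloor,\qquad T_k=2^kT_0,\qquad c_k=\tfrac1216^{k-K},\qquad 0\le k\le K .
\]
Since $T2^{-K-1}\ge n\ge D$, we have $T_0\ge T2^{-K-2}$. Hence $T_kc_k\ge4T\,32^{-K}\ge8\bar R$ for $k\ge1$. Take consecutive phases of lengths $T_1,\dots,T_K$. They fit in the horizon, and each splits into windows.

Let $x^{(1)}$ denote the first coordinate of $x$. All losses are $|x^{(1)}|$. The constraint of agent $1$ starts as $x^{(1)}+c_0$. In phase $k$, it changes from $x^{(1)}+c_{k-1}$ to $x^{(1)}+c_k$ at a time chosen below. Any point with $x^{(1)}=-1$ has margin at least $1/2$.

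Suppose the change times in phases $1,\dots,k-1$ have been fixed. Consider the auxiliary instance with no further change and with zero losses after phase $k$. A point with $x^{(1)}=-c_{k-1}$ is feasible for it and has total loss at most $2T_kc_{k-1}=T_kc_k/8$. The expected total loss of the algorithm, averaged over agents, is then at most $\bar R+T_kc_k/8\le T_kc_k/4$. Losses are nonnegative, so the expected fraction of pairs $(i,t)$ in phase $k$ with $x^{(1)}_{i,t}\le-c_k$ is at most $1/4$. The same holds in some window of this phase.

Place the $k$th change at the start of that window. Within it, the distant agents act as in the auxiliary instance, whatever happens in later phases. In expectation, at least $nD/2-nD/4$ of their decisions satisfy $x^{(1)}_{i,t}>-c_k$ and are infeasible. Each phase thus adds at least $D/4$ to $\E[\VC]$, which proves the claim.

\end{document}
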